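# Exact Rates of Estimation for Scale Parameters in Location Mixtures of Gamma Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for a scale parameter θ, confined to a compact interval, in the mixture θ(X + Y). Here X is a known, possibly two-sided, generalized gamma convolution whose moment generating function has radius r₀ ∈ (0, ∞). The unknown Y obeys a fixed bound on its exponential moments of order ±(1 + d)r₀, with d > 0. The rate is an explicit function of the tail and the Lévy density of X. For a square summable series of exponentials it is $((\log n)^{m-1}/n)^{d/(2d+1)}$, where m is the multiplicity of the leading coefficient (the smaller multiplicity if both signs occur). The lower rate of Ishwaran (1996a) is therefore attainable exactly when m = 1. If Y is instead confined to a fixed bounded interval, the parametric rate is attainable if and only if the Lévy process generated by X has bounded variation. For a series of exponentials, this means that the coefficients are absolutely summable.

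## 1. Introduction

In the duration model of Heckman and Singer (1984), a Weibull waiting time is multiplied by an unobserved factor whose distribution is left unspecified. Without covariates, the logarithm of a duration has the form

$$Z=\theta(X+Y),\qquad \theta>0, \tag{1}$$

where X has a known distribution and is independent of Y, whose distribution G is unknown. Ishwaran (1996a) studied the estimation of θ from n independent copies of Z when

$$X=\alpha_0+\sum_{j\ge1}\alpha_j(W_j-1),\qquad 1=|\alpha_1|\ge|\alpha_2|\ge\cdots,\qquad \sum_j\alpha_j^2<\infty, \tag{2}$$

for independent standard exponentials $W_j$. The condition $|\alpha_1|=1$ only fixes the unit of measurement, and the Weibull model corresponds to $\alpha_j=-1/j$. Because θ is not identified without a constraint on G, he worked with

$$\mathscr G_d=\{G: G\exp(\pm RY)\le 1+M\},\qquad R=1+d. \tag{3}$$

For $0<M<\infty$, which we assume, this is his class $\mathscr G_M(R+)$. His Theorem 20 states that no estimator improves on the rate $n^{-d/(2d+1)}$ when $d>0$, or on $1/\log n$ when $d=0$. It does not say whether these rates can be reached.

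The estimators we know of for this problem concern the Weibull case. Honoré (1990) came arbitrarily close to $n^{-1/3}$ under a second moment condition on the unobserved factor, and Honoré (1997) considered higher moments. Ishwaran (1996b) constructed an estimator with the optimal rate under a moment constraint; the range announced in Ishwaran (1996a) is $0<d<1$. The same exponent occurs for tail indices in Hall and Welsh (1984). Ishwaran (1999) showed that the information vanishes in several mixtures of exponential families, including the Weibull.

For Gaussian and other supersmooth X, Butucea and Matias (2005) and Kim and Sen (2026) obtain logarithmic rates under different constraints on Y. For Laplace mixtures with bounded Y, Bariletto, Le, Rinaldo and Ho (2026) bound the difference between two scales by a multiple of the $\mathscr L_1$-distance between the mixtures.

We take θ in a compact interval and improve Ishwaran's theorem in three ways.

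First, we find the exact rate for every X of the form (2). Count the coefficients $\alpha_j$, $j\ge1$, equal to 1 and those equal to −1. Let m be the smaller count, ignoring a count that is zero. For $d>0$ the minimax rate is

$$\left(\frac{(\log n)^{m-1}}{n}\right)^{d/(2d+1)}. \tag{4}$$

So the earlier lower rate is attained when $m=1$ and can be strictly raised when $m\ge2$, as it can for a sum of two standard exponentials. For $d=0$ the rate $1/\log n$ is always attained.

Second, for $d>0$, Theorem 22 gives the exact rate for all the generalized gamma convolutions (8). These include gamma, inverse Gaussian and variance-gamma variables, with or without an added normal component. The exponent is always $d/(2d+1)$, but in this larger class the rate can be either slower or faster than $n^{-d/(2d+1)}$.

Third, we consider the limiting case in which Y lies in a fixed bounded interval. Theorem 29 gives a necessary and sufficient condition for the parametric rate. For (2), the condition is $\sum|\alpha_j|<\infty$.

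Section 2 defines minimax rates. Section 3 describes how a gamma convolution responds to a change of scale. Section 4 contains the main result, and Section 5 treats bounded mixing.

As to notation, $\mathbb P$ denotes both probability and expectation, and $H^2=\int(\sqrt p-\sqrt q)^2$ is the squared Hellinger distance. Variables that are added together are independent. The symbol $\Gamma_\beta$ denotes a gamma variable with shape β and unit scale. Positive constants c and C may change from line to line. They may depend on the law of X, the parameter interval, the constraint and a fixed auxiliary number η, but not on n or on the unknown (θ, G).

## 2. Uniform estimation

Fix $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+<\infty$, and a class $\mathscr G$ of mixing distributions. Suprema in this section are over $(\theta,G)\in\Theta\times\mathscr G$.

**DEFINITION 5.** A positive sequence $\delta_n$ is *attainable* over $\mathscr G$ if some estimators $\hat\theta_n$ satisfy
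$$\lim_{\kappa\to\infty}\limsup_n\ \sup\mathbb P\{|\hat\theta_n-\theta|>\kappa\delta_n\}=0.$$
It is the *minimax rate* if, in addition, there is a $\kappa>0$ with
$$\liminf_n\ \inf_{\hat\theta_n}\ \sup\mathbb P\{|\hat\theta_n-\theta|\ge\kappa\delta_n\}\ge1/4.$$

Lower bounds come from the two-point method of Le Cam (1973).

**LEMMA 6.** *If two mixtures with scales θ and θ′ are within Hellinger distance $1/(2\sqrt n)$, then under one of them any given estimator errs by at least $|\theta-\theta'|/2$ with probability at least 1/4.*

PROOF. The total variation distance between the n-fold products is at most $\sqrt n\,H\le1/2$. The two error probabilities of any test therefore add to at least 1/2. □

For upper bounds it suffices to treat one confidence level at a time. We use the device of intersecting intervals, as in Devroye, Lerasle, Lugosi and Oliveira (2016).

**LEMMA 7.** *Suppose that for each $\varepsilon>0$ there are a constant κ and estimators with $\sup\mathbb P\{|\hat\theta_n-\theta|>\kappa\delta_n\}\le\varepsilon$ for large n. Then $\delta_n$ is attainable.*

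PROOF. Taking $\varepsilon=2^{-j}$ gives closed random intervals $I_j\subseteq\Theta$, of length at most $2\kappa_j\delta_n$, that miss θ with probability at most $2^{-j}$. Since Θ is bounded, enlarging $\kappa_j$ makes this true for all n. Take the first l for which $\bigcap_{j\ge l}I_j$ is nonempty, and let $\hat\theta_n$ be the least point of that intersection (or $\theta_-$ if there is no such l). For each fixed l, with probability at least $1-2^{1-l}$, every $I_j$ with $j\ge l$ contains θ. On that event $I_l$ contains both θ and $\hat\theta_n$. □

## 3. Gamma convolutions under a change of scale

From now on, $\phi(s)=\mathbb Pe^{sX}$ is given by

$$\log\phi(s)=\alpha_0s+\frac{\sigma^2s^2}{2}-\int\Big[\log\Big(1-\frac st\Big)+\frac st\Big]\,U(dt),\qquad|\Re s|<1, \tag{8}$$

where U is a nonzero measure with $\int t^{-2}dU<\infty$ and $\inf\{|t|:t\in\operatorname{supp}U\}=1$. Up to a choice of unit, these are the extended generalized gamma convolutions [Thorin (1978), Bondesson (1992)] whose moment generating function has a finite positive radius. The series (2) has $\sigma=0$ and a unit mass at $1/\alpha_j$ for each nonzero $\alpha_j$, $j\ge1$.

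The variable X is infinitely divisible, with Lévy density $k(x)/|x|$, where

$$k(x)=\int_{\{t:\,tx>0\}}e^{-tx}\,U(dt),\qquad\int|x|k(x)\,dx=\int t^{-2}dU. \tag{9}$$

Because k decreases away from the origin on each half-line, X is self-decomposable. Every nondegenerate self-decomposable law has a unimodal density [Sato (1999), Corollary 15.11 and Theorems 27.13 and 53.1]. Write f for the density of X, and $S(x)=\mathbb P\{X>x\}$.

Let $r_\pm=\inf\{t>0:\pm t\in\operatorname{supp}U\}$, with $\inf\emptyset=\infty$. Thus $\min(r_+,r_-)=1$. We state results for the right tail; those for the left tail follow on replacing X by −X.

If $U_1\le U$ has mass $\beta\in(0,\infty)$ and is carried by $[t_1,t_2]\subset(0,\infty)$, then the corresponding factor of X has the well-known form

$$\Gamma_\beta D,\qquad 1/t_2\le D\le1/t_1,\qquad D\text{ independent of }\Gamma_\beta. \tag{10}$$

For finitely supported $U_1$, this holds because a sum of independent unit-scale gamma variables is independent of their proportions. The general case follows by a weak limit.

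**LEMMA 11.** *Suppose $r=r_+<\infty$, and fix $\eta>0$ and $x_0>0$.*

(a) *On $(0,\infty)$, the ratio $-k'/k$ is nonincreasing with limit r. Hence $ce^{-(r+\eta)y}k(x)\le k(x+y)\le e^{-ry}k(x)$ for $x\ge x_0$ and $y\ge0$.*

(b) *$S(x+y)\ge ce^{-(r+\eta)y}S(x)$ for all real x and all $y\ge0$.*

(c) *Both $k(x)$ and $S(x)$ are $\exp(-rx+o(x))$ as $x\to\infty$.*

(d) *Let $\rho=3r/4$ and $\omega_\tau(y)=e^{-\rho(y-\tau)}1\{y>\tau\}$. Then $\int(f*\omega_\tau)^2/f\le C/S(\tau)$ for large τ.*

PROOF. The ratio in (a) is the mean of t under the probability measure proportional to $e^{-tx}U(dt)$ on $(0,\infty)$. Its derivative is minus a variance, and its limit is r. Integration gives the inequalities.

For (b), use (10) with $U_1$ the restriction of U to $[r,r+\eta']$. Since $\mathbb P\{\Gamma_\beta>x\}\asymp(1+x)^{\beta-1}e^{-x}$ for $x\ge0$,
$$\mathbb P\{\Gamma_\beta>x+y\}\ge ce^{-(1+\eta')y}\,\mathbb P\{\Gamma_\beta>x\}\qquad\text{for all real }x\text{ and }y\ge0.$$
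Condition on D and on the other factor of X, and choose η′ with $(1+\eta')(r+\eta')\le r+\eta$. Part (c) follows from (a), (b) and Markov's inequality.

For (d), the tilted density $e^{\rho x}f(x)/\phi(\rho)$ has Lévy density $e^{\rho x}k(x)/|x|$, so it too is self-decomposable and unimodal. Let $x_1$ be a mode of f, and choose $x_2>x_1$ to the right of a mode of the tilted density. For $x\ge x_2$ we then have $S(x)\le f(x)/\rho$.

Write $f*\omega_\tau(x)=q(x-\tau)$, where $q=f*\omega_0$ is integrable and $q(z)\le\min(1,\phi(\rho)e^{-\rho z})$. By (b) with $\eta=r/4$,
$$\int_{x_2}^\infty\frac{q(x-\tau)^2}{f(x)}\,dx\le\frac C{S(\tau)}\int q(z)^2e^{5r\max(z,0)/4}\,dz\le\frac C{S(\tau)}.$$
If $x<x_2$ and $y>\tau\ge x_2-x_1+1$, then $f(x-y)\le Cf(x)$. For $x<x_1$ this is monotonicity. Otherwise $f(x-y)\le f(x_1-1)$ and $f(x)\ge f(x_2)>0$. The range $x<x_2$ therefore contributes at most C. □

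*The change of scale.* Let $1\le u\le\theta_+/\theta_-$, and always write $v=\log u$. Comparison of Lévy densities gives

$$uX=_DX+V_u,\qquad \pi_u(x)=\frac{k(x/u)-k(x)}{|x|}, \tag{12}$$

where $V_u$ is infinitely divisible with Lévy density $\pi_u$, mean $(u-1)\alpha_0$ and variance $(u^2-1)\operatorname{Var}X$. For the series (2), this is the decomposition that Ishwaran (1996a) constructs term by term.

Given levels $\tau_\pm\in[1,\infty]$, split $V_u$ into independent parts,

$$V_u=V'+J_++J_-, \tag{13}$$

where $J_+$ is the sum of the jumps above $\tau_+$ and $J_-$ is the sum of those below $-\tau_-$. The number of jumps in $J_+$ is Poisson with mean $\int_{\tau_+/u}^{\tau_+}k(x)\,dx/x$. Since $\int x^2\pi_u\le Cv$, the mean and variance of $V'$ are $O(v)$, uniformly in $\tau_\pm$.

**LEMMA 14.** *Let $\tau_+=\tau$ be finite and sufficiently large, and let $v\le1/\tau$. Then, whatever the value of $\tau_-$,*

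$$\log\mathbb Pe^{sV'}\le Cv\Big(1+\int_1^\tau e^{Rx}k(x)\,dx\Big)\qquad\text{for }0\le s\le R. \tag{15}$$

*If $r_+<\infty$, then also*

$$H(X,X+J_+)\le Cv\,k(\tau)/\sqrt{S(\tau)}. \tag{16}$$

PROOF. We may assume $u\le4/3$. For $x\ge1$, Lemma 11(a) gives
$$\pi_u(x)\le v|k'(x/u)|\le Cv\,k(x/u).$$
If also $x\le\tau$, then $x-x/u\le1$, so $\pi_u(x)\le Cv\,k(x)$. (Both sides vanish if $r_+=\infty$.) Now
$$\log\mathbb Pe^{sV'}=O(v)+\int_{-\tau_-}^{\tau}(e^{sx}-1-sx)\,\pi_u(x)\,dx.$$
The factor in parentheses is at most $Cx^2$ for $x\le1$, and at most $e^{Rx}$ for $x>1$. This proves (15).

Let π be the restriction of $\pi_u$ to $(\tau,\infty)$, with total mass λ. For $y>\tau$,
$$\pi(y)\le Cv\,k(\tau/u)\,e^{-r_+(y-\tau)/u}\le Cv\,k(\tau)\,\omega_\tau(y).$$
In particular $\lambda\le Cv\,k(\tau)<1$. The density of $X+J_+$ is within $2\lambda^2$ in $\mathscr L_1$ of the density $f_1=(1-\lambda)f+f*\pi$, and hence within $\sqrt2\,\lambda$ of it in Hellinger distance. Finally,
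$$H^2(f,f_1)\le\int\frac{(f*\pi-\lambda f)^2}{f}\le\int\frac{(f*\pi)^2}{f}\le\frac{Cv^2k(\tau)^2}{S(\tau)}$$
by Lemma 11(d). □

The estimators will remove X with an integrated deconvolution kernel [compare Stefanski and Carroll (1990)]. What matters here is that the kernel decays exponentially on the left.

**LEMMA 17.** *There are a random variable ξ and a function K such that, for all real x and y,*

$$|K(x)|\le C\min(1,e^{3x/4}),\qquad\mathbb PK(X+y)=\mathbb P\{\xi\le y\}. \tag{18}$$

*One can always take ξ to be normal. If $\sigma=0$ and $\int|t|^{-1}dU<\infty$, one can instead take $\xi\ge0$, with finite variance.*

PROOF. It is enough to find ξ for which $Q(s)=\mathbb Pe^{-s\xi}/\phi(s)$ is analytic on $|\Re s|<1$ and bounded by $C/(1+|s|^2)$ on $|\Re s|\le3/4$. Indeed, put
$$K'(x)=\frac1{2\pi}\int e^{iwx}Q(iw)\,dw.$$
This function is real. Moving the contour to $\Re s=\pm3/4$ gives $|K'(x)|\le Ce^{-3|x|/4}$. By Fubini's theorem and Fourier inversion, $\mathbb PK'(X+y)$ is the density of ξ at y. So $K(x)=\int_{-\infty}^xK'$ satisfies (18).

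For real $|a|\le3/4$,
$$\log\frac{|\phi(a+iw)|}{\phi(a)}=-\frac{\sigma^2w^2}2-\frac12\int\log\Big(1+\frac{w^2}{(t-a)^2}\Big)U(dt)\ge-8w^2\operatorname{Var}X.$$
Hence $\xi\sim N(0,1+16\operatorname{Var}X)$ works.

Under the additional conditions, take the nonnegative gamma convolution with
$$\mathbb Pe^{-s\xi}=(1+s)^{-2}\exp\Big(-\int\log(1+s/|t|)\,U(dt)\Big).$$
In the ratio Q, the contributions from $t<0$ cancel. For $t\ge1$ and $|\Re s|\le3/4$, we have $|t-s|/|t+s|\le1+6/t$. Thus $|Q(s)|\le C|1+s|^{-2}\exp(6\int|t|^{-1}dU)$. □

## 4. Rates of estimation under moment constraints

To see what rate to expect, suppose $r_+=1$. Choose a level τ and a trial scale ϑ, and form

$$T_n(\vartheta)=\frac1n\sum_{i=1}^nK(Z_i/\vartheta-\tau). \tag{19}$$

If $u=\theta/\vartheta\ge1$, then $Z/\vartheta=_DX+V_u+uY$ by (12). So (18) shows that $T_n(\vartheta)$ has mean

$$\mu(u)=\mathbb P\{V_u+uY-\xi\ge\tau\}. \tag{20}$$

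At the true scale $V_u$ vanishes, and the moment constraint makes this mean $O(e^{-R\tau})$. At a slightly smaller scale, one large jump of $V_u$ adds about $vk(\tau)$. The standard deviation is about $\sqrt{S(\tau)/n}$.

Equating these three quantities suggests the following definition. For $n\ge2$, let $\tau_n^+$ be the least positive solution of the first equation below, and let $\delta_n^+$ be given by the second:

$$e^{2R\tau}S(\tau)=n,\qquad\delta_n^+=\frac{\exp(-R\tau_n^+)}{k(\tau_n^+)}. \tag{21}$$

When $d>0$, Lemma 11(c) gives $\tau_n^+\sim(\log n)/(2d+1)$ and $\delta_n^+=n^{-d/(2d+1)+o(1)}$. If $r_+>1$, put $\delta_n^+=\infty$. Define $\tau_n^-$ and $\delta_n^-$ in the same way from −X.

**THEOREM 22.** *Let X satisfy (8), and let $0<d<\infty$ and $0<M<\infty$. Then the minimax rate over $\mathscr G_d$ is*
$$\delta_n=\min(\delta_n^+,\delta_n^-).$$
*The lower bound is local. Suppose $\theta_0\in(\theta_-,\theta_+]$ and $\mathbb P\exp(\pm R'Y_0)\le1+M$ for some $R'>R$. Then the bound already holds over pairs consisting of $\theta_0(X+Y_0)$ and one other mixture, which converges to it in $\mathscr L_1$.*

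**COROLLARY 23.** *Let X have the form (2), and let $0<M<\infty$. The minimax rate over $\mathscr G_d$ is (4) when $d>0$, and $1/\log n$ when $d=0$.*

**REMARK 24.** Suppose $r_+=1<r_-$, with $S(x)\asymp x^ae^{-x}$ and $k(x)\asymp x^be^{-x}$ as $x\to\infty$. Then (21) gives
$$\delta_n\asymp(\log n)^{-b}\big((\log n)^a/n\big)^{d/(2d+1)}.$$
For $X=\Gamma_\beta$ we have $a=\beta-1$ and $b=0$, so the rate is faster than $n^{-d/(2d+1)}$ when $\beta<1$. For the inverse Gaussian law with Lévy density $x^{-3/2}e^{-x}$, we have $a=-3/2$ and $b=-1/2$. The rate is then $n^{-d/(2d+1)}(\log n)^{(1-d)/(4d+2)}$, and the logarithmic factor changes direction at $d=1$.

The lower bound follows Ishwaran's plan of truncating $V_u$ so that it meets the constraint. The gain comes from (16), which compares the discarded jumps with the tail of all of X, rather than with one exponential term. The upper bound inverts one-sided tests, in the spirit of Donoho (1988). The estimators use d and M; we do not consider adaptation.

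PROOF OF THEOREM 22. We shall use one consequence of Lemma 11(a) in both halves of the proof. If $r_+=1$ and $\tau=\tau_n^+$, then, taking $\eta<d$,

$$\int_1^\tau e^{Rx}k(x)\,dx\le Ce^{R\tau}k(\tau)=C/\delta_n^+. \tag{25}$$

*Lower bound.* Let $v=a\delta_n$, for a small constant $a>0$ to be chosen. In (13), take $\tau_\pm=\tau_n^\pm$ on a side with $r_\pm=1$. On a side with $r_\pm>1$, take the level $\tau_*=(\log n)/(2d+1)$. Since v is polynomially small, Lemma 14 applies on both sides for large n.

If $r_+=1$, then (15) and (25) give $\log\mathbb Pe^{RV'}\le Ca$. By (21), $k(\tau_n^+)/\sqrt{S(\tau_n^+)}=1/(\delta_n^+\sqrt n)$. Hence (16) gives $H(X,X+J_+)\le Ca/\sqrt n$.

If $1<r_+<\infty$, choose $0<\eta<\min(d,r_+-1)$. Since $v=\exp(-d\tau_*+o(\tau_*))$, the right side of (15) is at most $Cve^{(d-\eta)\tau_*}$, which tends to zero. By Lemma 11(c), the right side of (16) is
$$\exp\big(-(d+r_+/2+o(1))\tau_*\big)=o(n^{-1/2}).$$
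If $r_+=\infty$, the right side of (15) is $O(v)$ and $J_+=0$. The same arguments apply on the left.

Put $\theta_n=\theta_0/u$ and $Y_n=V'+uY_0$. By Jensen's inequality,
$$\mathbb Pe^{\pm RY_n}\le e^{Ca+o(1)}(1+M)^{Ru/R'}\le1+M$$
for small a and large n. So the law of $Y_n$ belongs to $\mathscr G_d$. By (12),
$$\theta_0(X+Y_0)=_D\theta_n(X+Y_n+J_++J_-).$$
Hellinger distance is invariant under scaling and cannot increase under convolution. Therefore
$$H\big(\theta_0(X+Y_0),\theta_n(X+Y_n)\big)\le H(X,X+J_+)+H(X,X+J_-)\le\frac{Ca+o(1)}{\sqrt n}.$$
Choose a with $Ca<1/2$. Since $\theta_0-\theta_n\asymp\delta_n$, Lemma 6 gives the lower bound. Taking $Y_0=0$ gives it over $\mathscr G_d$.

*Upper bound.* The class $\mathscr G_d$ is symmetric. After changing the sign of the data if necessary, we may suppose for the given n that $\delta_n=\delta_n^+$. Write $\tau=\tau_n^+$, $\delta=\delta_n$ and
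$$b=e^{-R\tau}=\delta k(\tau)=\sqrt{S(\tau)/n}.$$
Use (19) with normal ξ. We claim that, uniformly over $G\in\mathscr G_d$ and $\theta_-\le\vartheta\le\theta\le\theta_+$,

$$\mu(u)\ge c\,k(\tau/u)\min(v,1/\tau), \tag{26}$$

$$\mu(u)\le Cb\qquad\text{if }v\le\delta, \tag{27}$$

$$n\operatorname{Var}T_n(\vartheta)\le CS(\tau/u). \tag{28}$$

For (26), take $\tau_-=\infty$ in (13). The second moment of $V'+uY-\xi$ is bounded, whatever the value of $\tau_+$. So there is a constant $L>0$ with $\mathbb P\{V'+uY-\xi\ge-L\}\ge1/2$. Now take $\tau_+=\tau+L$. By (20),
$$\mu(u)\ge\tfrac12\mathbb P\{J_+\ne0\}=\tfrac12(1-e^{-\Lambda}),\qquad\Lambda=\int_{(\tau+L)/u}^{\tau+L}k(x)\frac{dx}x.$$
Since Λ is bounded, $\mu(u)\ge c\Lambda$. Keep only the initial part of the range of integration, of logarithmic length $\min(v,1/\tau)$. There $x\le\tau/u+C$, so $k(x)\ge ck(\tau/u)$ by Lemma 11(a). This proves (26). The argument is valid for any $\tau\ge1$.

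For (27), take $\tau_+=\tau$ and $\tau_-=\infty$. Markov's inequality gives
$$\mu(u)\le\mathbb P\{J_+\ne0\}+e^{-R\tau/u}\;\mathbb Pe^{RV'/u}\;\mathbb Pe^{RY}\;\mathbb Pe^{-R\xi/u}.$$
Because $\delta\tau\to0$, the first term is at most $vk(\tau/u)\le Cb$, and $e^{-R\tau/u}\le Cb$. The three expectations are bounded, the first by (15) and (25).

For (28), let W be standard exponential. By (18) and $u\ge1$,
$$\mathbb PK(Z/\vartheta-\tau)^2\le C\,\mathbb P\min\big(1,e^{3(X+Y-\tau/u)/2}\big)=C\,\mathbb PS(\tau/u-Y-2W/3).$$
By Lemma 11(b), this is at most $CS(\tau/u)\,\mathbb P\exp((1+\eta)(|Y|+2W/3))$. The expectation is bounded when $\eta<\min(d,1/2)$.

Now fix a large constant A, and consider the grid of points $\vartheta_i=\theta_-e^{i\delta}$ in Θ. Let $\hat\theta_n$ be the least grid point with $T_n(\vartheta_i)\le Ab$, or $\theta_+$ if there is none. Let $\vartheta_I$ be the last grid point not exceeding θ. At $\vartheta_{I-j}$ we have $j\delta\le v<(j+1)\delta$. We apply Chebyshev's inequality in three ranges.

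1. At $j=0$, the mean is at most $Cb$ and the variance is at most $Cb^2$, by (27), (28) and Lemma 11(b). Hence $\mathbb P\{T_n(\vartheta_I)>Ab\}\le C/(A-C)^2$.

2. If $j\ge j_0$ and $v\le1/\tau$, the mean is at least $cjb$ and the variance is at most $Cb^2$. Provided $cj_0\ge2A$, we get $\mathbb P\{T_n(\vartheta_{I-j})\le Ab\}\le C/j^2$.

3. If $v>1/\tau$, the mean is at least $ck(\tau/u)/\tau\ge cb/(\delta\tau)$, which exceeds $2Ab$ for large n. By Lemma 11(c),
$$\mathbb P\{T_n(\vartheta_{I-j})\le Ab\}\le\frac{C\tau^2S(\tau/u)}{n\,k(\tau/u)^2}\le\frac{e^{\tau+o(\tau)}}n=e^{-2d\tau+o(\tau)}.$$
There are $O(1/\delta)=e^{d\tau+o(\tau)}$ grid points, so these probabilities add to $o(1)$.

Thus $0\le\log(\theta/\hat\theta_n)\le j_0\delta$, except on an event of probability at most $C/(A-C)^2+C/j_0+o(1)$, uniformly in (θ, G). Choose A and then $j_0$ large, and apply Lemma 7. □

PROOF OF COROLLARY 23. Suppose exactly $l\ge1$ of the coefficients equal 1. Then $k(x)\sim le^{-x}$, and $X=\Gamma_l+X'$ with $\mathbb Pe^{X'}<\infty$. Uniformly over $G\in\mathscr G_0$,
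$$\mathbb P\{X+Y>x\}\asymp x^{l-1}e^{-x},\qquad x\ge1.$$
The lower bound holds because $X'+Y$ is uniformly tight. The upper bound follows by averaging the inequality $\mathbb P\{\Gamma_l>x-y\}\le Cx^{l-1}e^{-x}(1+e^y)$ over $y=X'+Y$.

Taking $Y=0$ gives the order of S. For $d>0$, (21) then yields $\delta_n^+\asymp((\log n)^{l-1}/n)^{d/(2d+1)}$. Treating the left tail likewise and taking the minimum gives (4).

For $d=0$, change signs if necessary so that $l\ge1$. The displayed tail estimate shows that, uniformly,
$$\max_iZ_i/\theta=\log n+(l-1)\log\log n+O_p(1).$$
Hence $\max_iZ_i/(\log n+(l-1)\log\log n)$ attains the rate $1/\log n$. The matching two-point lower bound is the case $d=0$ of Theorem 20 in Ishwaran (1996a). □

## 5. Rates of estimation for bounded mixing

The exponent in Theorem 22 tends to 1/2 as d grows. This raises the question of whether the parametric rate is reached over the class $\mathscr B$ of all distributions on a fixed interval $[-B,B]$, $B>0$.

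The answer depends on the small jumps of X. We have $\int k=\int|t|^{-1}dU$. So the Lévy process generated by X has bounded variation exactly when $\sigma=0$ and this integral is finite.

**THEOREM 29.** *Let X satisfy (8).*

(i) *If $\sigma=0$ and $\int|t|^{-1}dU<\infty$, the minimax rate over $\mathscr B$ is $n^{-1/2}$.*

(ii) *Otherwise, for every finite κ,*
$$\liminf_n\ \inf_{\hat\theta_n}\ \sup_{\Theta\times\mathscr B}\mathbb P\{|\hat\theta_n-\theta|\ge\kappa n^{-1/2}\}\ge1/4,$$
*although $n^{-1/2+\eta}$ is attainable for every $\eta>0$.*

*In particular, for the series (2), the parametric rate is attainable over $\mathscr B$ if and only if $\sum|\alpha_j|<\infty$.*

The Laplace, gamma and inverse Gaussian laws fall under (i). The Weibull model and the logistic law fall under (ii). We do not determine the exact rate in case (ii).

The reason for (ii) is that f is quasi-analytic. Its translates over a short interval can then imitate distant translates, and hence a change of scale.

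PROOF OF THEOREM 29. *Upper bounds.* The last assertion of (ii) follows from Theorem 22, because $\mathscr B\subseteq\mathscr G_d$ for every d when $M=e^{RB}$.

For (i), suppose without loss of generality that $r_+=1$. Use Lemma 17 with $\xi\ge0$, and take $\tau=2B+1$ and $b=\delta=n^{-1/2}$. Since K is bounded, $\operatorname{Var}T_n\le Cb^2$. Since τ is fixed and v is bounded, (26) gives $\mu(u)\ge cv$ for all u. For $v\le\delta$ and n large, (20) gives
$$\mu(u)\le\mathbb P\{V_u\ge1\}\le\mathbb PV_u^2\le Cb.$$
Use the grid estimator of Section 4. The bound in range 1 is unchanged, and the bound in range 2 now holds for all $j\ge j_0$. Lemma 7 shows that $n^{-1/2}$ is attainable.

*A local expansion.* Let γ be infinitely differentiable, even, positive on $(-B,B)$, zero elsewhere, and nonincreasing on $[0,\infty)$. Normalize it so that $g=\gamma^4$ is a density. Then $g'^2/g$ and $|g''|$ are at most $C\sqrt g$.

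Let $Y_0$ have density g, and put $p=f*g$. By the Cauchy–Schwarz inequality, $p'^2/p\le Cf*\sqrt g$. It follows that $\sqrt p$ is continuously differentiable and that $\int(1+x^2)p'^2/p<\infty$. The scale family generated by p is therefore differentiable in quadratic mean [van der Vaart (1998), Lemma 7.6].

Let $\mathscr W$ be the space of infinitely differentiable functions with compact support in $(-B,B)$ and integral zero. Each $w\in\mathscr W$ satisfies $|w|\le C_wg$, so $|f*w|\le C_wp$. For small ε, let $Y_\varepsilon$ have density $g+\varepsilon w$. Writing $\|e\|^2=\int e^2/p$, we obtain

$$H\big((1+\varepsilon)(X+Y_0),\,X+Y_\varepsilon\big)=\frac\varepsilon2\,\|(xp)'+f*w\|+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0. \tag{30}$$

Multiply both variables by an interior point of Θ. With $w=0$ and ε a small multiple of $n^{-1/2}$, Lemma 6 completes the proof of (i).

Part (ii) follows in the same way, with ε an arbitrarily large multiple of $n^{-1/2}$, once we show that the norm in (30) can be made arbitrarily small. By duality, it suffices to prove the following: if $\int\psi^2p<\infty$ and $\int\psi\,(f*w)=0$ for all $w\in\mathscr W$, then $\int\psi\,(xp)'=0$.

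Put $h(y)=\mathbb P\psi(X+y)$ and $h_2(y)=\mathbb P\psi(X+y)^2$. Then $\int h_2g<\infty$, and the hypothesis says that h is almost everywhere constant on $(-B,B)$. Since $\int(xp)'=0$, we may subtract this constant from ψ. So assume $h=0$ almost everywhere on $(-B,B)$.

*Growth of $h_2$.* Suppose $r=r_+<\infty$. Use (10) with $U_1$ the restriction of U to $[r,5r/4]$. Given D, the density $p_D$ of $\Gamma_\beta D+Y_0$ is nondecreasing on $(-\infty,0]$. On $[0,\infty)$ it is of order $(1+x)^{\beta-1}e^{-x/D}$, uniformly in D. Hence $p_D(x-z)\le Ce^{3rz/2}p_D(x)$ for all x and all $z\ge0$.

Averaging over D and the other factor of X gives the same inequality for p. Thus

$$\int h_2(y)\,g(y-z)\,dy=\int\psi(x)^2p(x-z)\,dx\le C_\psi e^{3rz/2},\qquad z\ge0. \tag{31}$$

The mirror image of (31) holds if $r_-<\infty$. Let $\mathscr I$ be the interval $(-B,B)$, extended to $+\infty$ if $r_+<\infty$ and to $-\infty$ if $r_-<\infty$. We have shown that $h_2$ is locally integrable on $\mathscr I$.

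*The function h vanishes on $\mathscr I$.* We first find a nondecreasing sequence $L_N$ with $\sum1/L_N=\infty$ and the following property. For every N,
$$X=X_1+\cdots+X_N+X',$$
where each $X_i$ has a continuously differentiable density $f_i$ with $\int f_i'^2/f_i\le L_N^2$.

If $\sigma>0$, divide the normal component into N equal parts and take $L_N=\sqrt N/\sigma$. Otherwise, suppose by symmetry that $\int_{t>0}t^{-1}dU=\infty$. Cut U on $(0,\infty)$ into consecutive pieces of mass 3, splitting atoms if necessary. Say that the ith piece is carried by $[L_{i-1},L_i]$, with $L_0=r_+$. Then
$$3\sum_{i\ge1}1/L_{i-1}\ge\int_{t>0}t^{-1}dU=\infty.$$
By (10), the ith factor is $\Gamma_3D_i$ with $D_i\ge1/L_i$. The Fisher information for location of $\Gamma_3$ is 1, and information is convex. So this factor has information at most $L_i^2$, as required.

Placing one derivative on each of the N factors shows that
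$$\frac{f^{(N)}(x)}{f(x)}=\mathbb P\Big[\prod_{i\le N}\frac{f_i'}{f_i}(X_i)\;\Big|\;X=x\Big].$$
By Jensen's inequality and independence, $\int(f^{(N)})^2/f\le L_N^{2N}$.

Let χ be infinitely differentiable with support in $[-a,a]$, where $a<B$. Define $\bar h(y)=\int h(y+z)\chi(z)\,dz$ on the open interval of those y for which $[y-a,y+a]\subset\mathscr I$. The identity $f*\chi^{(N)}=f^{(N)}*\chi$ and the Cauchy–Schwarz inequality give
$$|\bar h^{(N)}(y)|\le L_N^N\int|\chi(z)|\sqrt{h_2(y+z)}\,dz.$$
The integral is locally bounded in y and does not depend on N.

We now use the Denjoy–Carleman theorem [Hörmander (1990), Theorem 1.3.8]. It implies that a function on an interval whose Nth derivatives are locally $O(L_N^N)$, uniformly in N, with $L_N$ nondecreasing and $\sum1/L_N=\infty$, is determined by its derivatives at one point. Since $\bar h$ vanishes near zero, it vanishes identically. As χ and a were arbitrary, $h=0$ almost everywhere on $\mathscr I$.

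*The scale score.* Differentiating (8) gives
$$\frac{\phi'(s)}{\phi(s)}=\alpha_0+\sigma^2s+\int(e^{sz}-1)\operatorname{sgn}(z)k(z)\,dz.$$
Comparing Fourier transforms, we find that $(xp)'=f*\zeta$, where
$$\zeta(y)=g(y)+(y+\alpha_0)g'(y)-\sigma^2g''(y)+\int\big[g'(y-z)-g'(y)\big]\operatorname{sgn}(z)k(z)\,dz.$$
The function ζ vanishes outside $\mathscr I$. It remains to check that $\int|\zeta|\sqrt{h_2}<\infty$.

The first three terms of ζ are bounded by $C\sqrt g$, so their contribution is finite. The range $z>0$ of the last term is present only if $r=r_+<\infty$. In that range, $|g''|\le C\sqrt g$, the Cauchy–Schwarz inequality and (31) give
$$\int|g'(y-z)-g'(y)|\sqrt{h_2(y)}\,dy\le C\int_0^z\!\!\int\sqrt{g(y-x)h_2(y)}\,dy\,dx\le C_\psi'\,ze^{3rz/4}.$$
Moreover,
$$\int_0^\infty ze^{3rz/4}k(z)\,dz=\int_{t>0}(t-3r/4)^{-2}\,U(dt)<\infty.$$
The range $z<0$ is treated symmetrically.

Since $\mathbb P|\psi(X+y)|\le\sqrt{h_2(y)}$, Fubini's theorem now applies and gives $\int\psi\,(xp)'=\int h\zeta=0$. This proves (ii). □
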